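# Attainable selections of common solutions for variational inclusion problems on bounded sets, with applications to hierarchical problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored iterations for two variational inclusion problems converge strongly to the common solution nearest to a given point. We determine which other choices of a solution an algorithm can make. We work in a separable real Hilbert space, with solution sets inside a known bounded closed convex set. Algorithms are deterministic and evaluate the operators up to errors as small as they request.

We prove that a rule assigning acceptable points to each solution set can be attained, with strong or weak convergence, if and only if it has a selection that is continuous in the same sense along decreasing sequences of sets. The same criterion holds for exact projections in a two-set feasibility problem with two additional real coordinates. Under error bounds with a common minorant, the criterion for strong convergence becomes the existence of a selection of the first Baire class. Error bounds without a common minorant add nothing if the ambient set is compact and the rule has closed values.

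As applications, we show that on the unit ball of an infinite-dimensional space no single-valued rule commuting with translations is strongly attainable. We also give necessary and sufficient conditions for solving a variational inequality over the solution set, when its operator is maximal monotone, everywhere defined and bounded on the ambient set.

**MSC:** 47J25; 47J20; 47H05; 65J15

**Keywords:** variational inclusion; selection rule; strong convergence; hierarchical variational inequality; minimum norm solution; error bound

## 1 Introduction

Let $G_1,G_2$ be maximal monotone operators and let $B_1,B_2$ be inverse-strongly monotone mappings on a real Hilbert space $\mathcal H$. We consider the problem of finding a point of
$$Z=(B_1+G_1)^{-1}(0)\cap(B_2+G_2)^{-1}(0).\tag{1.1}$$
Convex feasibility problems, split feasibility problems and convexly constrained linear inverse problems can be written in this form.

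For two convex sets, Bregman [1] proved that alternating projections converge weakly, and Hundal [2] showed that they need not converge strongly. Similar counterexamples were recently found for the Douglas–Rachford algorithm for two sets [3] and for FISTA [4]. Strong convergence is usually restored by an anchor $u$. Extending a scheme of Boikanyo and Moroşanu [5], Lin, Chen and Chuang [6] studied
$$\begin{cases}v_{2n+1}=a_nu+b_nv_{2n}+c_nJ^{G_1}_{\delta_n}(I-\delta_nB_1)v_{2n},\\ v_{2n}=f_nu+g_nv_{2n-1}+h_nJ^{G_2}_{\gamma_n}(I-\gamma_nB_2)v_{2n-1}.\end{cases}\tag{1.2}$$
Under conditions on the parameters, this sequence converges strongly to $P_Zu$, which for $u=0$ is the minimum norm solution.

Often a different solution is wanted, such as a minimizer of a convex function over $Z$. More generally, for a monotone operator $F$, one has the hierarchical problem
$$\text{find }x\in Z\text{ and }f\in Fx\text{ with }\langle f,y-x\rangle\ge0\text{ for all }y\in Z.\tag{1.3}$$
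Strongly convergent methods are known under strong monotonicity or uniform convexity [7–9]. For merely convex objectives in finite dimensions, Solodov [10] proved that the distance to the solution set tends to zero. Convergence of the iterates themselves has been obtained under conditions linking the parameters to the growth of the lower-level problem, such as a Hölder error bound [11–13].

These are sufficient conditions for particular methods. Lower bounds such as those of [14] concern a fixed number of steps and do not exclude convergence. This leaves three questions. Which solutions can be selected by any method at all? Is an anchor necessary? Are the hypotheses used for (1.3) necessary?

We study these questions when $\mathcal H$ is separable and $Z$ lies in a known bounded closed convex set $C$. An algorithm is deterministic, has unlimited memory, and evaluates the operators to any positive accuracy it chooses. A rule $S$ assigns to each possible solution set $Z$ a set $S(Z)\subset Z$ of acceptable limits. Our main result, Theorem 3.1, says that some algorithm attains $S$ if and only if one can choose $s(Z)\in S(Z)$ so that
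$$Z_1\supset Z_2\supset\cdots\quad\Longrightarrow\quad s(Z_n)\to s\Big(\bigcap_nZ_n\Big).\tag{1.4}$$
This holds for strong and for weak convergence. It also holds for exact projections in a feasibility problem with two more real coordinates. Theorem 3.2 describes the effect of error bounds. In this setting we obtain the following applications.

- On the unit ball, a single-valued rule commuting with translations can always be attained weakly. Such a rule can be attained strongly only in finite dimensions (Theorem 4.1).
- Let $F$ be maximal monotone, everywhere defined and bounded on $C$. Then (1.3) can be solved with strong convergence exactly when a strictness condition and Browder's condition $(S)_+$ hold away from the solutions over $C$ (Theorem 4.2).
- If the strictness condition fails, a family of error bounds makes (1.3) solvable exactly when it has a common minorant (Theorem 4.3).

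The closest earlier work is that of Neumann [15], who showed in computable analysis that a nonexpansive mapping and an outer description of its fixed point set can be obtained from each other. Steps 1 and 3 in the proof of Theorem 3.1 are versions of this idea. Our stable words are metric analogues of the locking sequences of Blum and Blum [16]. The relation between limiting procedures and the first Borel class is known; see [17, 18]. Building a problem while an algorithm runs goes back to Nemirovsky and Yudin [19]. Sufficient conditions for continuity of solutions under convergence of sets are classical [20, 21]. Our contributions are the criterion (1.4), its exact-projection form, the dichotomy for error bounds, and the necessity results of Section 4.

## 2 Preliminaries

Throughout, $\mathcal H$ is a separable real Hilbert space and $\{q_j\}$ is a dense sequence in $\mathcal H$. The set $C\subset\mathcal H$ is nonempty, bounded, closed and convex, with diameter $D$. We write $\mathcal K=\mathcal K(C)$ for the family of its nonempty closed convex subsets. The notation $Z_n\downarrow Z$ means that the sets $Z_n\in\mathcal K$ decrease and have intersection $Z$. As usual, $P_Y$ is the metric projection, $N_Y$ is the normal cone, and $J^G_\lambda=(I+\lambda G)^{-1}$.

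Fix an injective compact linear operator $L$ on $\mathcal H$. A bounded sequence satisfies $x_n\rightharpoonup x$ if and only if $Lx_n\to Lx$. To treat both kinds of convergence together, we put $\|x\|_*=\|x\|$ in the strong case and $\|x\|_*=\|Lx\|$ in the weak case.

For $Y\subset Y'$ in $\mathcal K$, the projection inequality gives
$$\|P_Yx-P_{Y'}x\|^2\le d(x,Y)^2-d(x,Y')^2.\tag{2.1}$$

**Lemma 2.1** *Let $Z_n\downarrow Z$. Then:*

(i) *$P_{Z_n}x\to P_Zx$ for every $x\in\mathcal H$;*

(ii) *$\max_{z\in Z_n}\langle q,z\rangle\to\max_{z\in Z}\langle q,z\rangle$ for every $q\in\mathcal H$;*

(iii) *if $Z_1$ is compact, then $\max_{z\in Z_n}d(z,Z)\to0$.*

*Proof* By (2.1), $\{P_{Z_n}x\}$ is a Cauchy sequence. Its limit lies in $Z$ and is no farther from $x$ than $P_Zx$, which proves (i). Every sequence $z_n\in Z_n$ has weak cluster points, and all of them lie in $Z$. This proves (ii) and (iii). $\square$

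**Definition 2.1** A *problem* is a quadruple $(B_1,G_1,B_2,G_2)$ such that each $B_i:\mathcal H\to\mathcal H$ is $1$-inverse-strongly monotone, each $G_i$ is maximal monotone with domain in $C$, and the *solution set* $Z$ in (1.1) is nonempty. We put
$$T_i=J_1^{G_i}(I-B_i),\qquad \rho(x)=\max_{i=1,2}\|x-T_ix\|.$$

Any known constant of inverse-strong monotonicity can be scaled to $1$. The mappings $T_i$ are nonexpansive, and $Z=\rho^{-1}(0)\in\mathcal K$.

**Definition 2.2** At step $n$, an *algorithm* chooses a point $y_n\in\mathcal H$, a tolerance $\varepsilon_n>0$, and one of the mappings $B_i$ or $J^{G_i}_\lambda$ with $\lambda>0$. It receives a vector within distance $\varepsilon_n$ of the value of that mapping at $y_n$, and then outputs $v_n\in\mathcal H$. Its choices and outputs are arbitrary functions of the answers received so far. A *run* on a problem is any infinite sequence of such steps.

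For exact evaluations we use the hyperplane $E=\mathcal H\times\mathbb R\times\{0\}$ of $\mathcal H\times\mathbb R^2$. A *lifted problem* with solution set $Z\in\mathcal K$ is a closed convex set $Q\subset\mathcal H\times\mathbb R^2$ such that
$$Q\cap E=Z\times\{\xi\}\times\{0\}$$
for some unknown $\xi\in[0,1]$. At each step, a *projection algorithm* chooses a point, receives its exact projection onto $Q$, and outputs $v_n\in\mathcal H$.

**Definition 2.3** A *rule* $S$ assigns to each $Z\in\mathcal K$ a nonempty set $S(Z)\subset Z$. An algorithm *attains $S$ strongly (weakly)* on a class of problems if, in every run on every problem of the class, $\{v_n\}$ converges strongly (weakly) to a point of $S(Z)$. If no class is named, we mean all problems. The algorithm may depend on $C$, on $S$ and on the class.

A *selection* of $S$ is a mapping $s$ with $s(Z)\in S(Z)$. It is *strongly (weakly) outer continuous* if $Z_n\downarrow Z$ implies that $s(Z_n)$ converges strongly (weakly) to $s(Z)$.

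We shall describe members of $\mathcal K$ with a countable alphabet. A *letter* $a$ is a finite set of pairs $(q_j,\alpha)$ with $\alpha\in\mathbb Q$. Put
$$K_a=\{x\in C:\langle q,x\rangle\le\alpha\text{ for all }(q,\alpha)\in a\}.$$
The letter $a$ is *valid* for $Z$ if $\max_{z\in Z}\langle q,z\rangle<\alpha$ for all $(q,\alpha)\in a$. A *word* is a finite sequence of letters, and it is valid for $Z$ if all its letters are. A word counts as an extension of itself. A *description* of $Z$ is an infinite sequence that lists exactly the letters valid for $Z$, possibly with repetitions.

The separation theorem, the boundedness of $C$ and Lemma 2.1(ii) give two facts.

(V1) $Z$ is the intersection of the sets $K_a$ with $a$ valid for $Z$.

(V2) Let $Z_n\downarrow Z$. A word valid for some $Z_n$ is valid for $Z$. A word valid for $Z$ is valid for $Z_n$ for all large $n$.

Let $\Phi$ map words to $\mathcal H$. A word $\sigma$ is *$k$-stable* for $Z$ if it is valid for $Z$ and
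$$\|\Phi(\tau)-\Phi(\sigma)\|_*\le2^{-k}\quad\text{for every extension }\tau\text{ of }\sigma\text{ that is valid for }Z.$$

**Lemma 2.2** *Let $C'\in\mathcal K$. Suppose that, for every $Z\in\mathcal K(C')$ and every $k$, each word valid for $Z$ has an extension that is $k$-stable for $Z$. Then there are words $\sigma_k(Z)$, for $Z\in\mathcal K(C')$ and $k\ge1$, with the following properties.*

(i) *Each $\sigma_k(Z)$ is $k$-stable for $Z$ and is extended by $\sigma_{k+1}(Z)$. Together these words form a description of $Z$.*

(ii) *If, for every $Z\in\mathcal K(C')$, the sequence $\Phi(\sigma_k(Z))$ converges in $\|\cdot\|_*$ to a point $s(Z)\in C$, then $s$ is outer continuous on $\mathcal K(C')$.*

*Proof* Fix an enumeration of all letters and an enumeration of all words. Let $\sigma_0(Z)$ be the empty word. Given $\sigma_{k-1}(Z)$, append the $k$th letter if it is valid for $Z$. Let $\sigma_k(Z)$ be the first extension of the resulting word that is $k$-stable for $Z$. Infinitely many letters are valid for $Z$, so (i) holds.

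Let $Z_n\downarrow Z$, and fix a word $\sigma$ and an integer $k$. We claim that, for all large $n$, $\sigma$ is $k$-stable for $Z_n$ if and only if it is $k$-stable for $Z$. We use (V2) in three cases.

- If $\sigma$ is $k$-stable for $Z$, it is eventually valid for $Z_n$. Every extension valid for $Z_n$ is valid for $Z$, so $\sigma$ is then $k$-stable for $Z_n$.
- If $\sigma$ is not valid for $Z$, it is valid for no $Z_n$.
- If an extension $\tau$ valid for $Z$ satisfies $\|\Phi(\tau)-\Phi(\sigma)\|_*>2^{-k}$, then $\tau$ is eventually valid for $Z_n$.

This proves the claim. The choice of $\sigma_k(Z)$ from $\sigma_{k-1}(Z)$ tests one letter for validity and finitely many words for stability. By induction on $k$, we get $\sigma_k(Z_n)=\sigma_k(Z)$ for all large $n$.

In the situation of (ii), stability gives $\|s(Y)-\Phi(\sigma_k(Y))\|_*\le2^{-k}$ for every $Y$. Hence $\limsup_n\|s(Z_n)-s(Z)\|_*\le2^{1-k}$ for every $k$. $\square$

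We also need two known results.

**Lemma 2.3** [22] *A mapping from a metric space into a separable Banach space is a pointwise limit of a sequence of continuous mappings if the preimage of every open set is an $F_\sigma$ set.*

**Lemma 2.4** [23] *Let $F$ be maximal monotone with domain $\mathcal H$, let $Z\in\mathcal K$, and put $S_F(Z)=(F+N_Z)^{-1}(0)$. Then $F+N_Z$ is maximal monotone, and $S_F(Z)$ is nonempty, closed and convex. Moreover,*
$$S_F(Z)=\{x\in Z:\langle g,y-x\rangle\ge0\text{ for all }y\in Z,\ g\in Fy\},\tag{2.2}$$
*and $J^{F+N_Z}_mu\to P_{S_F(Z)}u$ as $m\to\infty$, for every $u\in\mathcal H$.*

## 3 Main results

**Theorem 3.1** *Let $S$ be a rule on $\mathcal K(C)$. The following are equivalent, when all three are understood in the strong sense or all three in the weak sense:*

(i) *some algorithm attains $S$ on all problems;*

(ii) *some projection algorithm attains $S$ on all lifted problems;*

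(iii) *$S$ has an outer continuous selection $s$.*

*In this case both algorithms can be chosen so that their limit is always $s(Z)$.*

*Proof* *Step 1: (iii) implies (i).* Choose a sequence $\{x_j\}$ in $C$ that has every point of $C$ as a cluster point. With two queries we can compute a vector $r_{ij}$ within $1/j$ of $x_j-T_ix_j$. Nonexpansiveness gives
$$\langle x-T_ix,x-z\rangle\ge\tfrac12\|x-T_ix\|^2\quad\text{for }z\in Z.$$
Therefore every $z\in Z$ satisfies
$$\langle r_{ij},x_j-z\rangle\ge\tfrac12\big(\max\{0,\|r_{ij}\|-1/j\}\big)^2-D/j.\tag{3.1}$$
Let $Z_n$ be the set of $z\in C$ satisfying (3.1) for $i=1,2$ and $j\le n$.

If $z\in C\setminus Z$, then $z\ne T_iz$ for some $i$. Along a subsequence with $x_j\to z$, the left side of (3.1) tends to $0$ and the right side tends to $\frac12\|z-T_iz\|^2>0$. Thus $Z_n\downarrow Z$. The algorithm outputs $s(Z_n)$ for the latest available $n$, and these outputs converge to $s(Z)$.

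*Step 2: (iii) implies (ii).* Query a dense sequence $\{w_j\}$ of $\mathcal H\times\mathbb R^2$. The sets
$$E_j=\{w:\langle w_j-P_Qw_j,w-P_Qw_j\rangle\le0\}$$
have intersection $Q$, by the continuity of $P_Q$. Put
$$Z_n=\{x\in C:(x,t,0)\in E_1\cap\dots\cap E_n\text{ for some }t\in[0,1]\}.$$
Since $[0,1]$ is compact, $Z_n\in\mathcal K$ and $Z_n\downarrow Z$. Again we output $s(Z_n)$.

For the converse implications, we shall construct a mapping $\Phi$ on words with the following property:
$$\Phi(a_1\cdots a_n)\text{ converges to a point of }S(Z)\text{ along every description of every }Z\in\mathcal K.\tag{3.2}$$
Its values on the empty word and on words valid for no $Z$ are arbitrary.

*Step 3: (i) implies (3.2).* Let $a_1,a_2,\dots$ be letters valid for a common member of $\mathcal K$. We answer the queries of the algorithm, reading $a_n$ only at step $n$. When it has chosen $y_n$ and $\varepsilon_n$, put
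$$\delta_n=2^{-n}\min\Big\{1,\ \min_{k\le n}\frac{\varepsilon_k}{1+D+d(y_k,C)}\Big\}.$$
We answer a resolvent query with $P_Cy_n$, and a query for $B_i$ with
$$\sum_{k\le n}\delta_k(y_n-P_{K_{a_k}}y_n).$$
The weight $\delta_n$ depends only on $a_1,\dots,a_{n-1}$. The output $v_n$ depends only on $a_1,\dots,a_n$, and we call it $\Phi(a_1\cdots a_n)$.

Now define
$$G_1=G_2=N_C,\qquad B_1=B_2=B=\sum_{k=1}^\infty\delta_k(I-P_{K_{a_k}}).\tag{3.3}$$
Since $\sum_k\delta_k\le1$, the mapping $B$ is $1$-inverse-strongly monotone. We have $\|y-P_Ky\|\le D+d(y,C)$ for every $K\in\mathcal K$. So the terms omitted from the $n$th answer have total norm at most $\sum_{k>n}2^{-k}\varepsilon_n\le\varepsilon_n$. Our answers therefore form a run on (3.3).

For $x\in C$, convexity gives $x-Bx\in C$, so $\rho(x)=\|Bx\|$. For $z\in\bigcap_kK_{a_k}$, it follows that
$$\rho(x)\|x-z\|\ge\langle Bx,x-z\rangle\ge\sum_k\delta_k\,d(x,K_{a_k})^2.\tag{3.4}$$
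Also $Bz=0$. Hence the solution set of (3.3) is $\bigcap_kK_{a_k}$. For a description of $Z$ this set is $Z$, by (V1), and (3.2) follows.

*Step 4: (ii) implies (3.2).* We again read $a_n$ at step $n$. We construct nested closed intervals $I_n\subset[0,1]$, numbers $\eta_n>0$, and answers $(p_n,h_n)$ with $p_n\in\mathcal H\times\mathbb R$ and $h_n>0$. Every choice is made in a fixed way from the data already read.

Let $w_n=(y_n,t_n,r_n)$ be the $n$th query. Choose a nondegenerate $I_n\subset I_{n-1}$, where $I_0=[0,1]$, of length at most $2^{-n}$ and with $t_n\notin I_n$. Choose $\eta_n>0$ so small that
$$\eta_n\,d(p_k,K_{a_n}\times I_n)^2\le h_k\quad\text{for all }k<n.\tag{3.5}$$
Let $Q_n$ be the epigraph of the continuous convex function
$$\varphi_n=\max_{k\le n}\eta_k\,d(\cdot,K_{a_k}\times I_k)^2,$$
and answer with $(p_n,h_n)=P_{Q_n}w_n$.

We must check that $h_n>0$. Otherwise $h_n=\varphi_n(p_n)=0$, so $\varphi_n(p_n+\theta e)=O(\theta^2)$ for every $e\in\mathcal H\times\mathbb R$. The projection inequality gives
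$$\theta\langle(y_n,t_n)-p_n,e\rangle+r_n\varphi_n(p_n+\theta e)\le0.$$
Dividing by $\theta$ and letting $\theta\downarrow0$, we obtain $(y_n,t_n)=p_n\in K_{a_n}\times I_n$. This contradicts $t_n\notin I_n$.

Put $Q=\bigcap_nQ_n$. By (3.5), every answer belongs to $Q$. Since $Q\subset Q_n$, we have $P_Qw_n=P_{Q_n}w_n$, so all answers are exact for $Q$. If the letters form a description of $Z$, then $Q\cap E=Z\times\{\xi\}\times\{0\}$, where $\{\xi\}=\bigcap_nI_n$. Thus $\Phi(a_1\cdots a_n)=v_n$ satisfies (3.2).

*Step 5: (3.2) implies (iii).* Suppose that a word $\sigma$ valid for $Z$ has no $k$-stable extension. Starting from $\sigma$, alternate two operations. First append the next letter from a list of all letters valid for $Z$. Then pass to a valid extension that changes $\Phi$ by more than $2^{-k}$ in $\|\cdot\|_*$.

This produces a description of $Z$ along which $\Phi$ is not Cauchy, contrary to (3.2). So Lemma 2.2 applies. By its part (i) and (3.2), the limit $s(Z)=\lim_k\Phi(\sigma_k(Z))$ exists and belongs to $S(Z)$. By its part (ii), $s$ is outer continuous. $\square$

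**Remark 3.1** In (i) and (ii), the limit may depend on how the solution set is represented, and in (i) also on the errors. The theorem shows that this freedom gives no additional power. We make no claim about the cost of evaluating $s$.

We next restrict the class of problems by error bounds. A *gauge* is a nondecreasing function $\psi:(0,\infty)\to(0,1]$. Let $\Psi$ be a nonempty family of gauges. A problem is *$\Psi$-regular* if there are $\psi\in\Psi$ and $\kappa>0$, not known to the algorithm, such that
$$\rho(x)\ge\kappa\,d(x,Z)\,\psi(d(x,Z))\quad\text{for all }x\in C\setminus Z.\tag{3.6}$$
A gauge $\psi_0$ is a *common minorant* of $\Psi$ if
$$\liminf_{t\downarrow0}\psi(t)/\psi_0(t)>0\quad\text{for every }\psi\in\Psi.$$
For example, the Hölder error bounds of all orders correspond to the gauges $\min\{1,t^p\}$ with $p\ge0$. They have the common minorant $e^{-1/t}$.

We give $\mathcal K$ the metric
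$$\mu(Y,Y')=\sum_j2^{-j}\|P_Yq_j-P_{Y'}q_j\|.$$
Convergence in $\mu$ is pointwise convergence of the projections, which is also Mosco convergence. A mapping is of the *first Baire class* if it is the pointwise norm limit of a sequence of continuous mappings from $(\mathcal K,\mu)$ to $\mathcal H$.

**Theorem 3.2** *Let $\Psi$ be a nonempty family of gauges, and let $S$ be a rule.*

(i) *Suppose that $\Psi$ has a common minorant. Then $S$ is strongly attainable on the $\Psi$-regular problems if and only if it has a selection of the first Baire class.*

(ii) *Suppose that $\Psi$ has no common minorant and that $S$ has closed values. If $S$ is weakly attainable on the $\Psi$-regular problems, then for every compact $C'\in\mathcal K$ it has a strongly outer continuous selection on $\mathcal K(C')$. In particular, if $C$ is compact, then $S$ is attainable on the $\Psi$-regular problems if and only if it is attainable on all problems.*

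*Proof* (i) *Sufficiency.* Let $s=\lim_ms_m$ be a selection, with each $s_m$ continuous. Let $\psi_0$ be a common minorant, and put $\theta_j=\psi_0(1/j)/j^2$. For each $\Psi$-regular problem, (3.6) shows that, for all large $j$,
$$x\in C,\quad\rho(x)<\theta_j\quad\Longrightarrow\quad d(x,Z)\le1/j.\tag{3.7}$$

At stage $j$, continue generating the sets $Z_n$ from Step 1 of the preceding proof. For each of them, estimate $\rho(P_{Z_n}q_i)$, $i\le j$, to within $\theta_j/3$. Stop when all these estimates are at most $\theta_j/2$. This happens by Lemma 2.1(i). Call the resulting set $Y_j$, and put
$$\mathcal N_j=\{Y\in\mathcal K:Y\subset Y_j,\ d(P_{Y_j}q_i,Y)\le1/j\text{ for all }i\le j\}.$$
Then $Y_j\in\mathcal N_j$, and $Z\in\mathcal N_j$ for large $j$ by (3.7). For $Y\in\mathcal N_j$ and $i\le j$, (2.1) gives
$$\|P_Yq_i-P_{Y_j}q_i\|^2\le\min\{D^2,\ 2(d(q_i,C)+D)/j\}.$$
Hence the $\mu$-diameter of $\mathcal N_j$ tends to $0$.

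Let $m(j)$ be the largest $m\le j$ with $\operatorname{diam}s_m(\mathcal N_j)\le1/m$, or $1$ if there is none. Output $s_{m(j)}(Y_j)$ until the next stage ends. Continuity of each $s_m$ at $Z$ gives $m(j)\to\infty$. For large $j$, the output is within $1/m(j)$ of $s_{m(j)}(Z)$. So it converges to $s(Z)$.

*Necessity.* For $Z\in\mathcal K$, consider the problem with $G_i=N_C$ and $B_i=I-P_Z$. It has $\rho=d(\cdot,Z)$, so it is $\Psi$-regular.

In this part of the proof, a word is a finite sequence of answers taken from $\{q_j\}$. It determines the queries of the algorithm and its last output, which we call $\Phi$. Call the word valid for $Z$ if each answer has error strictly less than the tolerance. The set of $Z$ for which a given word is valid is $\mu$-open, and every valid word can be prolonged.

Define $k$-stability as before. Every valid word has a $k$-stable proper extension, since otherwise there would be a run that is not Cauchy. Starting from the empty word, let $\sigma_k(Z)$ be the first $k$-stable proper extension of $\sigma_{k-1}(Z)$. These words form a run. Therefore
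$$s(Z)=\lim_k\Phi(\sigma_k(Z))\in S(Z),\qquad\|s(Z)-\Phi(\sigma_k(Z))\|\le2^{-k}.$$

The set of $Z$ for which a given word is $k$-stable is a difference of two open sets. So each set
$$\{Z:\sigma_1(Z)=\tau_1,\dots,\sigma_k(Z)=\tau_k\}$$
is a finite Boolean combination of open sets, and hence an $F_\sigma$ set. For an open set $U\subset\mathcal H$, the preimage $s^{-1}(U)$ is the countable union of those sets for which the closed ball with center $\Phi(\tau_k)$ and radius $2^{-k}$ lies in $U$. Lemma 2.3 completes the proof of (i).

(ii) We return to the letters of Section 2 and take $\|\cdot\|_*=\|L\cdot\|$. Construct $\Phi$ as in Step 3, with $K_a\cap C'$ in place of $K_a$. Write $\delta(\sigma)$ for the weight given to the letter that follows the word $\sigma$. This weight does not depend on that letter. Fix $Z\in\mathcal K(C')$; validity below refers to $Z$.

*Claim.* Let $\sigma$ be a valid word. Suppose that $e$ assigns to each valid extension $\tau$ of $\sigma$ a valid extension $e(\tau)$ of $\tau$. Then there are valid letters $b^1,b^2,\dots$ such that the words
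$$\tau_0=\sigma,\qquad\tau_j=e(\tau_{j-1}b^j)\tag{3.8}$$
form an infinite sequence whose problem (3.3) is $\Psi$-regular and has solution set $Z$.

To prove the claim, note that a finite union of valid letters is valid. By (V1) and Lemma 2.1(iii), there are valid letters $b_l$ such that every point of $K_{b_l}\cap C'$ is within $1/(2l)$ of $Z$.

Each finite sequence $l_1<\dots<l_j$ of positive integers defines a word $\tau_j$ through (3.8), with $b^i=b_{l_i}$. Let $\psi_0(t)$ be the minimum of $\delta(\tau_j)$ over the finitely many such sequences with $l_j\le\lceil1/t\rceil$. This function is a gauge. It is not a common minorant, so there are $\psi\in\Psi$ and $t_j\downarrow0$ with $\psi(t_j)\le\psi_0(t_j)$. We may assume that $l_j=\lceil1/t_j\rceil$ is strictly increasing. Take $b^j=b_{l_j}$. The resulting problem has solution set $Z$.

Let $x\in C$ with $d=d(x,Z)>0$, and let $j\ge0$ be least with $t_{j+1}\le d$. The letter $b^{j+1}$ has weight $\delta(\tau_j)$, and its set is at distance at least $d/2$ from $x$. Taking $z=P_Zx$ in (3.4), we obtain
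$$\rho(x)\ge\delta(\tau_j)\,d/4.$$
If $j\ge1$, then $d<t_j$, and
$$\delta(\tau_j)\ge\psi_0(t_j)\ge\psi(t_j)\ge\psi(d).$$
If $j=0$, then $\delta(\tau_0)=\delta(\sigma)\ge\delta(\sigma)\psi(d)$. So (3.6) holds with $\kappa=\delta(\sigma)/4$, and the claim is proved.

Along the sequence given by the claim, $\Phi$ converges in $\|\cdot\|_*$ to a point of $S(Z)$. If $\sigma$ had no $k$-stable extension, we could choose $e$ so that it always changes $\Phi$ by more than $2^{-k}$. This is a contradiction, so Lemma 2.2 applies.

Now use the claim with $\sigma=\sigma_k(Z)$ and with $e$ the identity. It shows that $\Phi(\sigma_k(Z))$ is within $2^{-k}$ of $S(Z)$ in $\|\cdot\|_*$. The sequence $\{\Phi(\sigma_k(Z))\}$ is Cauchy in this norm, and $S(Z)$ is compact. Hence it converges to a point $s(Z)\in S(Z)$. By Lemma 2.2, $s$ is weakly outer continuous. Weak and strong convergence agree in $C'$. The last assertion follows from Theorem 3.1. $\square$

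## 4 Applications

Outer continuity has the following consequence for sets that are not nested.

**Lemma 4.1** *Let $s$ be a strongly outer continuous selection of a rule. If $w_n\in C$ and $w_n\rightharpoonup x$, then $s([x,w_n])\to x$.*

*Proof* Otherwise, after passing to a subsequence, $\|s([x,w_n])-x\|\ge\varepsilon>0$ for all $n$. Put
$$W_{k,N}=\overline{\operatorname{conv}}\big(\{x,w_k\}\cup\{w_n:n\ge N\}\big).$$
By weak convergence and the separation theorem, $W_{k,N}\downarrow[x,w_k]$ as $N\to\infty$. So we can choose $k_1<k_2<\cdots$ with $\|s(W_{k_j,k_{j+1}})-x\|\ge\varepsilon/2$. The same separation argument gives $W_{k_j,k_{j+1}}\downarrow\{x\}$. Since $s(\{x\})=x$, this is a contradiction. $\square$

The rule $Z\mapsto P_Zu$ attained by (1.2) refers to a distinguished point $u$. Call a single-valued rule $s$ *anchor-free* if $s(Z+w)=s(Z)+w$ whenever $Z$ and $Z+w$ belong to $\mathcal K$.

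**Theorem 4.1** *Let $C$ be the closed unit ball. A weakly attainable anchor-free rule always exists. A strongly attainable anchor-free rule exists if and only if $\dim\mathcal H<\infty$.*

*Proof* For a nonempty compact convex set $Y$, let $\operatorname{cen}Y$ be the unique minimizer of $x\mapsto\max_{y\in Y}\|x-y\|^2$. This point lies in $Y$, and the construction commutes with translations. Thus $s(Z)=L^{-1}\operatorname{cen}(LZ)$ is an anchor-free rule.

If $Z_n\downarrow Z$, the compact sets $LZ_n$ decrease to $LZ$. The corresponding functions converge uniformly on bounded sets, so $\operatorname{cen}(LZ_n)\to\operatorname{cen}(LZ)$. Therefore $s(Z_n)\rightharpoonup s(Z)$. By Theorem 3.1, $s$ is weakly attainable, and it is strongly attainable in finite dimensions.

Now let $\{e_n\}$ be an infinite orthonormal sequence, and suppose that an anchor-free rule $s$ is strongly attainable. By Theorem 3.1 and Lemma 4.1, both $s([0,e_n])$ and $s([-e_n,0])$ tend to $0$. Their difference is $e_n$, which is impossible. $\square$

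We turn to the hierarchical problem (1.3). From now on, $F$ is maximal monotone with domain $\mathcal H$, and $F(C)$ is bounded. This includes Lipschitz monotone mappings and subdifferentials of convex functions that are Lipschitz on bounded sets. The algorithm knows $F$. The rule to be attained is $S_F$ from Lemma 2.4, and we put $M=S_F(C)$. Consider two conditions.

(F1) If $x^0\ne x^1$ are in $C$, and $\langle f^0,x^1-x^0\rangle=\langle f^1,x^1-x^0\rangle=0$ for some $f^i\in Fx^i$, then $x^0,x^1\in M$.

(F2) If $x_n\in C$, $f_n\in Fx_n$, $x_n\rightharpoonup x\notin M$ and $\limsup_n\langle f_n,x_n-x\rangle\le0$, then $x_n\to x$.

Strict monotonicity implies (F1). Condition (F2) is Browder's condition $(S)_+$ [24], required only at points outside $M$.

We shall use the following consequence of (2.2). If $Y\subset C$ is a point or a segment, $v\in C$ and $g\in Fv$, then
$$\langle g,y-v\rangle>0\text{ for all }y\in Y\quad\Longrightarrow\quad S_F\big(\operatorname{conv}(Y\cup\{v\})\big)=\{v\}.\tag{4.1}$$

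**Lemma 4.2** *Let $x\in C\setminus M$. There are $w\in C$ and $r,\gamma,\lambda_0>0$ with the following property. Let $p,x'\in C$ with $\|p-x\|\le r$, and let $f\in Fx'$, $0\le\lambda\le\lambda_0$ and $0<t<1$. Put $y=p+\lambda(p-x')$ and $p(t)=p+t(w-p)$. Then*
$$\langle g,y-p(t)\rangle\ge t\gamma/2+\lambda\langle f,p-x'\rangle\quad\text{for all }g\in Fp(t).$$

*Proof* By (2.2), there are $w\in C$ and $h\in Fw$ with $\langle h,x-w\rangle>0$. Choose $r,\gamma>0$ such that $\langle h,p-w\rangle\ge\gamma$ whenever $\|p-x\|\le r$. Let $\beta$ bound the norms of the elements of $F(C)$, and choose $\lambda_0>0$ with $\lambda_0\beta D\le\gamma/2$.

Monotonicity at $p(t)$ and $w$ gives $\langle g,p-w\rangle\ge\gamma$, so $\langle g,p-p(t)\rangle\ge t\gamma$. Monotonicity at $p(t)$ and $x'$ gives
$$\langle g,p(t)-x'\rangle\ge\langle f,p-x'\rangle-t\beta D.$$
The assertion follows from the identity
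$$y-p(t)=(1+\lambda)(p-p(t))+\lambda(p(t)-x').\qquad\square$$

**Lemma 4.3** *If (F1) fails, there are compact sets $Z_n\downarrow Z$ such that each $S_F(Z_n)$ is a singleton $\{z_n\}$ and the sequence $\{z_n\}$ has two distinct norm cluster points.*

*Proof* Let $x^0,x^1,f^0,f^1$ violate (F1). Since $M$ is closed, the open segment $(x^0,x^1)$ contains a point $x\notin M$. Apply Lemma 4.2 at $x$.

Choose a nondegenerate closed segment $Z\subset(x^0,x^1)$ around $x$, within distance $r$ of $x$. Take it so short that, for all $p,y\in Z$, we can write $y=p+\lambda(p-x^i)$ with $i\in\{0,1\}$ and $0\le\lambda\le\lambda_0$. Since $\langle f^i,p-x^i\rangle=0$, Lemma 4.2 and (4.1) give
$$S_F\big(\operatorname{conv}(Z\cup\{p(t)\})\big)=\{p(t)\}\quad\text{for }p\in Z,\ 0<t<1.$$

Fix distinct points $p,p'$ in the relative interior of $Z$. For fixed $t$ and small $t'>0$, we have
$$p'(t')=\frac{t'}t\,p(t)+\Big(1-\frac{t'}t\Big)y,$$
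where $y$ lies on the line through $Z$ and tends to $p'$ as $t'\to0$. So $p'(t')\in\operatorname{conv}(Z\cup\{p(t)\})$ for small $t'$. The same holds with $p$ and $p'$ exchanged.

Let $t_n\downarrow0$ sufficiently fast. Put $z_n=p(t_n)$ for odd $n$ and $z_n=p'(t_n)$ for even $n$. The sets $Z_n=\operatorname{conv}(Z\cup\{z_n\})$ have the required properties. $\square$

**Theorem 4.2** *Let $F$ be maximal monotone with domain $\mathcal H$ and bounded on $C$. Then:*

(i) *$S_F$ is weakly attainable if and only if (F1) holds;*

(ii) *$S_F$ is strongly attainable if and only if (F1) and (F2) hold.*

*Proof* *Sufficiency.* Suppose that $x^0,x^1$ are distinct points of $S_F(Z)$, with corresponding vectors $f^0,f^1$ in (1.3). Then
$$0\le\langle f^0,x^1-x^0\rangle\le\langle f^1,x^1-x^0\rangle\le0.$$
By (F1), both points belong to $M$. So if $Z\cap M=\emptyset$, then $S_F(Z)$ has exactly one element, which we call $s(Z)$. If $Z\cap M\ne\emptyset$, put $s(Z)=P_{Z\cap M}0$. This point also belongs to $S_F(Z)$.

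Let $Z_n\downarrow Z$, and put $x_n=s(Z_n)$ and $x=s(Z)$. If $Z\cap M\ne\emptyset$, then $x_n\to x$ by Lemma 2.1(i). Otherwise, (2.2) shows that every weak cluster point of $\{x_n\}$ lies in $S_F(Z)=\{x\}$. Thus $x_n\rightharpoonup x\notin M$.

Since $x\in Z_n$, there are $f_n\in Fx_n$ with $\langle f_n,x_n-x\rangle\le0$. Under (F2), it follows that $x_n\to x$. Theorem 3.1 now gives sufficiency in both parts.

*Necessity.* If (F1) fails, Lemma 4.3 shows that $S_F$ has no weakly outer continuous selection. So it is not weakly attainable.

Suppose next that $S_F$ is strongly attainable, and let $s$ be a strongly outer continuous selection. Let $x_n,f_n,x$ be as in (F2), and put $\varepsilon_n=\max\{0,\langle f_n,x_n-x\rangle\}$. Then $\varepsilon_n\to0$. Apply Lemma 4.2 at $x$, and fix $\lambda\in(0,\lambda_0]$ with $\lambda D\le r$. The points $p_n=(x+\lambda x_n)/(1+\lambda)$ satisfy
$$\|p_n-x\|\le r,\qquad x=p_n+\lambda(p_n-x_n),\qquad\langle f_n,p_n-x_n\rangle\ge-\varepsilon_n.$$

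For large $n$, choose $t_n\in(0,1)$ with $t_n\to0$ and $t_n\gamma/2>\lambda\varepsilon_n$. Put $w_n=p_n(t_n)$. By Lemma 4.2 and (4.1), $s([x,w_n])=w_n$. Moreover,
$$w_n-x=\frac{\lambda}{1+\lambda}(x_n-x)+t_n(w-p_n),$$
so $w_n\rightharpoonup x$. Lemma 4.1 gives $w_n\to x$, and hence $x_n\to x$. $\square$

**Remark 4.1** Under (F1) and (F2), and with exact evaluations, the dense sequence of queries can be replaced by cuts of the type used in [9, 25]. With $s$ from the sufficiency proof, put $Z_0=C$ and
$$v_n=s(Z_n),\qquad Z_{n+1}=\{z\in Z_n:\|T_iv_n-z\|\le\|v_n-z\|,\ i=1,2\}.$$
Then $v_n\to v=s(Z_\infty)$, where $Z_\infty=\bigcap_nZ_n\supset Z$. Since $\|T_iv_n-v\|\le\|v_n-v\|$, we get $v\in Z$. Therefore $v\in S_F(Z)$.

When (F1) fails, the next theorem identifies the families of error bounds that make (1.3) solvable.

**Theorem 4.3** *Let $F$ be as in Theorem 4.2, and let $\Psi$ be a nonempty family of gauges.*

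(i) *If $\Psi$ has a common minorant, then for every $u\in\mathcal H$ the rule $Z\mapsto P_{S_F(Z)}u$ is strongly attainable on the $\Psi$-regular problems.*

(ii) *If $\Psi$ has no common minorant and (F1) fails, then $S_F$ is not even weakly attainable on the $\Psi$-regular problems.*

*Proof* (i) By Lemma 2.4 and Theorem 3.2(i), it suffices to show that $s_m(Z)=J_m^{F+N_Z}u$ is $\mu$-continuous. Let $\mu(Z_n,Z)\to0$, and put $x_n=s_m(Z_n)$ and $x=s_m(Z)$.

If $y$ is a weak cluster point of $\{x_n\}$, passing to the limit in $\langle y-P_{Z_n}y,x_n-P_{Z_n}y\rangle\le0$ gives $y\in Z$. Choose $f_n\in Fx_n+(x_n-u)/m$ with $-f_n\in N_{Z_n}x_n$, and choose $f$ for $x$ in the same way. Then
$$\frac1m\|x_n-x\|^2\le\langle f_n-f,x_n-x\rangle\le\langle f_n,P_{Z_n}x-x\rangle+\langle f,x-x_n\rangle.$$
The first term on the right tends to $0$, since $\{f_n\}$ is bounded. The second has nonpositive upper limit, since all weak cluster points of $\{x_n\}$ lie in $Z$. Thus $x_n\to x$.

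(ii) Take the sets of Lemma 4.3 and apply Theorem 3.2(ii) with $C'=Z_1$. $\square$

We now consider minimum norm solutions for norms other than the Hilbert norm. A norm $|\cdot|$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $|x_n|\to|x|$ imply $x_n\to x$.

**Theorem 4.4** *Let $0\in\operatorname{int}C$, and let $|\cdot|$ be an equivalent norm on $\mathcal H$. The rule $Z\mapsto\operatorname{argmin}_{x\in Z}|x|$ is weakly attainable if and only if $|\cdot|$ is strictly convex. It is strongly attainable if and only if $|\cdot|$ is strictly convex and has the Kadec–Klee property.*

*Proof* The rule is $S_F$ for $F=\partial|\cdot|$, and $M=\{0\}$.

Two points satisfying the hypothesis of (F1) both minimize the norm on the line through them. This is impossible for a strictly convex norm. Conversely, a segment contained in a sphere can be scaled into $C$, and two of its relative interior points violate (F1).

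In the situation of (F2), the inequality $|x_n|-|x|\le\langle f_n,x_n-x\rangle$ and weak lower semicontinuity give $|x_n|\to|x|$. So the Kadec–Klee property implies (F2).

Conversely, assume (F2), and let $x_n\rightharpoonup x$ with $|x_n|\to|x|$. We may assume that $x\ne0$ and, after scaling, that $x_n\in C$. For $y_n=(x+x_n)/2$ and $g_n\in Fy_n$, we have
$$\langle g_n,y_n-x\rangle=\langle g_n,x_n-y_n\rangle\le|x_n|-|y_n|.$$
The upper limit of the right side is nonpositive. Hence $y_n\to x$, and so $x_n\to x$. Now apply Theorem 4.2. $\square$

**Remark 4.2** Take $\mathcal H=\mathbb R^2$ with $|\cdot|$ the $\ell^1$ norm, and use Theorem 3.1(ii). It follows that no deterministic method using exact projections onto a closed convex set $Q\subset\mathbb R^4$ always converges to a point of least $\ell^1$ norm in $Q\cap E$. This is so even when $Q\cap E$ is nonempty and lies in a known bounded set.

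Finally, we consider the convexly constrained linear inverse problem $Ax=b$, $x\in Z$. The corresponding results of [6] allow any bounded linear operator but assume that the equation has a feasible solution. Without that assumption, one asks for a least squares solution.

**Theorem 4.5** *Let $C$ have nonempty interior. Let $A\ne0$ be a bounded linear operator from $\mathcal H$ to a real Hilbert space $\mathcal H'$, and let $b\in\mathcal H'$. The rule $Z\mapsto\operatorname{argmin}_{x\in Z}\|Ax-b\|$ is weakly attainable if and only if $A$ is injective. It is strongly attainable if and only if $A$ is bounded below.*

*Proof* The rule is $S_F$ for $Fx=A^*(Ax-b)$. If $A$ is injective, then $F$ is strictly monotone and (F1) holds. If $A$ is bounded below, then $F$ is strongly monotone and (F2) holds as well.

Since $A\ne0$, the function $\|A\cdot-b\|$ is not constant on $\operatorname{int}C$. So there is a point $x\in\operatorname{int}C\setminus M$. If $Ae=0$ with $e\ne0$, then $x$ and $x+te$ violate (F1) for small $t>0$.

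If $A$ is injective but not bounded below, choose unit vectors $e_n$ with $Ae_n\to0$. Injectivity gives $e_n\rightharpoonup0$. For a small fixed $t>0$, the sequence $x_n=x+te_n$ violates (F2). The conclusion follows from Theorem 4.2. $\square$
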